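# Power Prediction in Large-scale Multiple Testing under Arbitrary Unknown Gaussian Correlation

Claude

*Autonomous unpublished manuscript*

## Abstract

A pilot experiment yields $p$ z-scores. We want to predict the expected fraction of hypotheses rejected at a fixed threshold once the sample size is multiplied by a fixed $n>1$. For independent z-scores, Sarkar (2010) gave a Fourier estimator with mean squared error about $p^{-1/n}$. We let the Gaussian noise have any correlation matrix. The effects are independent of each other and of the noise. They have either one common distribution or arbitrary individual ones, and no sparsity is assumed.

We show that one estimator, with no tuning parameter, is minimax up to a logarithmic factor over *every* class of correlation matrices that is closed under relabeling of the hypotheses. This includes the relabelings of a single matrix. So, at each correlation matrix, no function of the unordered z-scores improves on its worst-case error by more than that factor, even if it is designed for that matrix. We determine the rate for every matrix. Over the matrices in which at most a fraction $H(\rho)$ of the entries have absolute value $\rho$ or more, it is $\sup_\rho \rho H(\rho)^{1/\max(1,n\rho)}$, up to logarithms.

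## 1 Introduction

In genomics and imaging, a first experiment often has too little power, and the experimenter must decide how much to enlarge it. Sarkar (2010) treated this as the problem of estimating the future positive rate, PR. This is the expected fraction of hypotheses rejected when the sample is $n$ times larger. He showed that PR can be estimated at a polynomial rate with no assumption on the distribution of the signals.

His analysis needs independent test statistics, and the motivating data are far from independent. Genes act in pathways, arrays share batch effects, and neighboring voxels move together. A small pilot cannot estimate a general $p\times p$ correlation matrix. Moreover, prediction amplifies the fine structure of the histogram of z-scores, so it also amplifies any distortion caused by correlation.

We answer three questions for Gaussian noise with unit variances, fixed $n>1$ and a fixed rejection threshold. Errors are worst-case over the distributions of independent effects, and all rates are up to logarithmic factors.

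- *How accurate can the prediction be?* We find the minimax rate for every correlation matrix, when the matrix is known only up to the labels of the hypotheses. The matrix may be singular, and no mixing, sparsity or spectral condition is imposed. The rate is never better than $p^{-1/n}$.

- *Must the correlation be estimated?* Not for methods that use the unordered z-scores. Clipping the estimated characteristic function at modulus one attains the rate for all matrices at once (Theorem 4.1).

- *Which correlations do harm?* There is a transition at $\rho=1/n$. In the worst case, a fraction $h$ of pairs with correlation $\rho$ costs $\rho h$ if $\rho\le 1/n$, and $h^{1/(n\rho)}$ if $\rho>1/n$ (Theorem 4.2).

The main difficulty is a lower bound that holds for each given matrix. We build the least favorable effect distributions out of an independent copy of the noise. The data then cannot tell which copy is the noise and which belongs to the signal.

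§2 reviews earlier work. §3 gives the model and the estimator. §4 states the results, §5 gives examples, and §6 lists what remains open. The longer proofs are in §7.

## 2 Review

Efron (2007b) used pilot z-scores to project the power of a larger study. Sarkar (2010) obtained mean squared error $O(p^{-1/n}/\log^2p)$ under independence. Brennan, Vinayak and Jamieson (2020) gave conservative estimates of the number of effects above a given size. Faridani (2024) estimated the gain in power by deconvolution, allowing for publication bias. These papers do not study optimality under a general correlation matrix.

The effect of correlation on the *current* histogram was studied by Efron (2007a, 2010) and Azriel and Schwartzman (2015). There, averages such as the root mean square correlation govern the error. Jin and Cai (2007) analyzed Fourier estimators under weak dependence.

The closest recent work is Han and Zhang (2026). They estimate the marginal mixture density under a correlation matrix $\Sigma$, with effective sample size $p/\|\Sigma\|_{\rm op}$, and prove a matching lower bound at a particular block diagonal matrix. Chen, Deb and Ignatiadis (2026) give another proof of the upper bound and allow approximate normality. These results describe the worst matrix with a given spectral norm. For power prediction, we show that this effective sample size can miss the rate at a given matrix by a power of $p$. Even the exact variance of the empirical characteristic function can give the wrong exponent (§5).

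Several of our tools have precedents.

- Clipping an estimated characteristic function is a known device; see Duval and Kappus (2019).
- Perturbing a heavy-tailed density by a wave is standard in deconvolution (Fan, 1991). Trading signal against error appears in lower bounds for an unknown error law (Neumann, 1997).
- The permanent bound in Lemma 7.3 follows Han and Niles-Weed (2024).
- Studying a Gaussian polynomial along a random circle, as in Lemma 4.3, follows Kane (2011).

We have not seen elsewhere the construction from a second copy of the noise, or the conclusion of Lemma 4.3.

## 3 Methodology

Throughout, $n>1$ and $t>0$ are fixed. Unless stated otherwise, positive constants $c,C$ depend only on $(n,t)$. In particular they do not depend on $p$ or on the correlation matrix.

### 3.1 Gaussian Model

We observe
$$X_j=\mu_j+Z_j,\quad 1\le j\le p,\qquad Z\sim N(0,\Sigma),$$
where $\Sigma$ is any correlation matrix. The effects $\mu_j\sim G_j$ are independent of each other and of $Z$. Write $\mathbf G=(G_1,\dots,G_p)$ and $\bar G=p^{-1}\sum_jG_j$. The symbol $\mathcal G$ stands for either of two classes.

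- In $\mathcal G_{\rm iid}$, all $G_j$ equal one arbitrary distribution.
- In $\mathcal G_{\rm all}$, the $G_j$ are arbitrary. This includes fixed effects, and Sarkar's model with an unknown set of non-null hypotheses. Signals may then be concentrated on correlated coordinates.

In the follow-up experiment the $j$th statistic is $Y_j\sim N(\sqrt n\mu_j,1)$, and we reject when $|Y_j|>t$. Let $\Psi(u)=\mathbb P(|N(\sqrt n u,1)|\le t)$. With the convention $\hat f(\xi)=\int e^{i\xi u}f(u)\,du$,
$$PR(\mathbf G)=1-\int\Psi\,d\bar G=1-\frac1{2\pi}\int\hat\Psi(\xi)\hat{\bar G}(\xi)\,d\xi,\qquad \hat\Psi(\xi)=2e^{-\xi^2/(2n)}\frac{\sin(t\xi/\sqrt n)}{\xi}.\tag{3.1}$$

A nonempty class $\mathcal C$ of $p\times p$ correlation matrices is *closed under relabeling* if $\Sigma\in\mathcal C$ implies $\Pi\Sigma\Pi^T\in\mathcal C$ for every permutation matrix $\Pi$. Classes defined by eigenvalues, by a number of factors, or by the distribution of the entries have this property. The minimax risk is
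$$R(\mathcal C)=\inf_T\ \sup_{\Sigma\in\mathcal C}\ \sup_{\mathbf G\in\mathcal G}E[T(X)-PR(\mathbf G)]^2,$$
with the infimum over all estimators. Note that $R(\mathcal C)\le1/4$.

We write $R(\Sigma)$ when $\mathcal C$ consists of the relabelings of one matrix $\Sigma$. A symmetric function of $X_1,\dots,X_p$ has the same maximal risk at all these relabelings. Its maximal risk at $\Sigma$ is therefore at least $R(\Sigma)$, even if it was chosen with full knowledge of $\Sigma$.

### 3.2 A Fourier approach without tuning

A *weight vector* is an $a\in[0,2]^p$ with $\sum_ja_j=p$. For $z\in\mathbb R^p$ put
$$M^a_z(\xi)=e^{\xi^2/2}\cdot\frac1p\sum_{j=1}^pa_je^{i\xi z_j}.$$
With unit weights, $M^{\mathbf 1}_X(\xi)$ is unbiased for $\hat{\bar G}(\xi)$. Sarkar multiplies it by the kernel $(1+e^{\xi^2}/p)^{-1}$, which is matched to its variance under independence. We use only the fact that $|\hat{\bar G}|\le1$, and define
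$$\widehat{PR}=1-\frac1{2\pi}\int\hat\Psi(\xi)\,\frac{M^{\mathbf 1}_X(\xi)}{\max\{1,|M^{\mathbf 1}_X(\xi)|\}}\,d\xi.\tag{3.2}$$
This is real, because $M^a_z(-\xi)=\overline{M^a_z(\xi)}$.

Let $Z'$ be an independent copy of $Z$, and let $Z_\theta=Z\cos\theta+Z'\sin\theta$. Direct calculation gives $EM^a_Z(\xi)=1$ and
$$V^a(\xi):=E|M^a_Z(\xi)-1|^2=\frac1{p^2}\sum_{j,k}a_ja_k\big(e^{\xi^2\Sigma_{jk}}-1\big),\tag{3.3}$$
$$E[M^a_{Z_\theta}(\xi)\mid Z]=M^a_Z(\xi\cos\theta).\tag{3.4}$$

## 4 Estimation of PR

For $\mathcal G_{\rm iid}$ let $\mathcal W=\{\mathbf 1\}$. For $\mathcal G_{\rm all}$ let $\mathcal W$ be the set of all weight vectors. Define
$$\mathcal E(\xi)=\sup_{a\in\mathcal W}E\min\{1,|M^a_Z(\xi)-1|^2\},\qquad \Lambda(\Sigma)=p^{-1/n}+\int e^{-\xi^2/n}\mathcal E(\xi)\,d\xi.\tag{4.1}$$
These quantities involve only the null distribution of the z-scores. Every statement in this section holds for both choices of $\mathcal G$, with the corresponding $\mathcal W$.

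### 4.1 Estimating PR for an arbitrary correlation matrix

**Lemma 4.1** *For every $\Sigma$ and every $\mathbf G\in\mathcal G$, $MSE(\widehat{PR})\le C\Lambda(\Sigma)$.*

Proof: Fix $\xi$, and for $x\in\mathbb C^p$ let $U(x)=p^{-1}\sum_jx_j(e^{i\xi Z_j+\xi^2/2}-1)$. Given $Z$, the error $M^{\mathbf 1}_X(\xi)-\hat{\bar G}(\xi)$ has mean $U(x)$ with $x_j=\hat G_j(\xi)$. Its conditional variance is at most $e^{\xi^2}/p$.

In $\mathcal G_{\rm iid}$ we have $|U(x)|\le|U(\mathbf 1)|$. In $\mathcal G_{\rm all}$, note that any $y\in[-1,1]^p$ with mean $\bar y$ equals $2a+(\bar y-2)\mathbf 1$, where $a_j=1+(y_j-\bar y)/2$ is a weight vector. Apply this to the real and imaginary parts of $x$. Since $U(a)=M^a_Z(\xi)-1$, in both cases $E\min\{1,|U(x)|^2\}\le C\mathcal E(\xi)$.

The clipping in (3.2) is the projection onto the unit disc. It does not increase the distance to $\hat{\bar G}(\xi)$, and it leaves that distance at most 2. By (3.1) and the Cauchy–Schwarz inequality,
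$$MSE(\widehat{PR})\le C\int e^{-\xi^2/n}\big[\mathcal E(\xi)+\min\{1,e^{\xi^2}/p\}\big]\,d\xi.$$
It remains to use
$$\int e^{-\xi^2/n}\min\{1,ye^{\xi^2}\}\,d\xi\le Cy^{1/n},\qquad y>0.\tag{4.2}$$
This is trivial for $y\ge1$. For $y<1$, the integrand is at most $y^{1/n}\exp\{-c(|\xi|-\sqrt{\log(1/y)})^2\}$. □

The lower bound rests on two lemmas. Fix $a\in\mathcal W$ and write $M_z=M_z^a$. Let $\|f\|_s=\max_{|\omega|\le s}|f(\omega)|$. We always have $\|M_z\|_1\le e^{1/2}<2$. For $\xi\ge1$ and $z,z'\in\mathbb R^p$, set
$$\tau=\max\{s\in[1,\xi]:\|M_z\|_s\le3,\ \|M_{z'}\|_s\le3\},\qquad D_\xi(z,z')=\|M_z-M_{z'}\|_\tau .$$
The first lemma says that if any estimator is accurate, two independent copies of the noise must give nearly the same function $M$, up to the stopping frequency $\tau$.

**Lemma 4.2** *There is an $L_0=L_0(n,t)$ with the following property. If $\mathcal C$ is closed under relabeling, $\Sigma\in\mathcal C$, $L\ge L_0$ and $1\le\xi\le\sqrt L$, then*
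$$E\,D_\xi(Z,Z')^2\le L^{14}\big(e^{\xi^2/n}R(\mathcal C)+e^{-L}\big).$$

The proof is in the appendix. The lemma does not yet place $M_Z$ near its mean 1. Indeed $|M_Z(\xi)|$ can be as large as $e^{\xi^2/2}$, so rare events could separate the mean from the typical value. An estimator that knew the typical value might then beat (3.2). The next lemma rules this out for Gaussian noise.

**Lemma 4.3** *Let $Q_z$ be the Taylor polynomial of $M_z$ at 0 of degree $d\ge1$. Let $s,\epsilon>0$. Suppose a nonrandom continuous function $m$ satisfies $\mathbb P(\|Q_Z-m\|_s>\epsilon)\le10^{-4}/d$. Then $\|m-1\|_s\le5d^4\epsilon$.*

Proof: We use the classical inequalities (I1)–(I4) stated in §7.1. For $|\omega|\le s$, let $T_\omega(\theta)=Q_{Z_\theta}(\omega)-m(\omega)$. Since $Q_z(\omega)$ has degree at most $d$ in $z$, this is a trigonometric polynomial of degree at most $d$.

Call $\theta\in[0,2\pi)$ bad if $\|Q_{Z_\theta}-m\|_s>\epsilon$. Each $Z_\theta$ has the law of $Z$. So, outside an event of probability at most $4\pi\cdot10^{-4}$, the bad angles have measure at most $1/(2d)$. Every angle is then within $1/(2d)$ of one that is not bad. By (I2), $\sup|T_\omega|\le\epsilon+\frac12\sup|T_\omega|$, so $\sup|T_\omega|\le2\epsilon$. Two more applications of (I2) give
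$$\mathbb P\Big(\max_{|\omega|\le s}|T_\omega''(0)|>2d^2\epsilon\Big)\le4\pi\cdot10^{-4}.$$

Identity (3.4) holds for each Taylor coefficient, and hence for $Q$. Differentiating twice in $\theta$ gives
$$E[T_\omega''(0)\mid Z]=-\omega Q_Z'(\omega).$$
Given $Z$, the variable $T_\omega''(0)$ is a polynomial of degree at most two in $Z'$. By (I3) and (I4), its modulus is at least $\frac12|\omega Q'_Z(\omega)|$ with conditional probability at least $1/144$. Choose $\omega$, depending on $Z$, to maximize $|\omega Q_Z'(\omega)|$. Then
$$\mathbb P\big(\|\omega Q_Z'(\omega)\|_s>4d^2\epsilon\big)\le576\pi\cdot10^{-4}<1/2.$$

Hence some $z$ satisfies both $\|\omega Q_z'(\omega)\|_s\le4d^2\epsilon$ and $\|Q_z-m\|_s\le\epsilon$. The polynomial $\omega Q_z'(\omega)$ vanishes at 0, and by (I1) its derivative is at most $4d^4\epsilon/s$ on $[-s,s]$. Thus $\|Q_z'\|_s\le4d^4\epsilon/s$. Since $Q_z(0)=1$, we get $\|Q_z-1\|_s\le4d^4\epsilon$, and the claim follows. □

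Together the lemmas give the main result.

**Theorem 4.1** *Fix $n>1$ and $t>0$, and let $\mathcal G$ be $\mathcal G_{\rm iid}$ or $\mathcal G_{\rm all}$. There are constants $C_1,C_2$, depending only on $(n,t)$, such that for every $p\ge1$ and every class $\mathcal C$ closed under relabeling,*
$$0<R(\mathcal C)\le\sup_{\Sigma\in\mathcal C}\sup_{\mathbf G\in\mathcal G}MSE(\widehat{PR})\le C_1\sup_{\Sigma\in\mathcal C}\Lambda(\Sigma)\le C_2\,R(\mathcal C)\log^{25}\frac1{R(\mathcal C)}.$$

The proof is in the appendix. The loss is logarithmic in the risk itself, so the theorem remains informative when correlation makes the risk decay very slowly in $p$. Since $\Lambda\ge p^{-1/n}$, it also gives $\log(1/R(\mathcal C))\le C\log(2p)$ and
$$R(\Sigma)\ge c\,p^{-1/n}/\log^{25}(2p)\qquad\text{for every }\Sigma.$$

### 4.2 Rate of MSE in terms of pairwise correlations

Write $x\approx y$ if $x\le Cy\log^C(e+1/y)$ and $y\le Cx\log^C(e+1/x)$. Theorem 4.1 says in particular that $R(\Sigma)\approx\Lambda(\Sigma)$.

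Let $H:(0,1]\to[1/p,1]$ be nonincreasing. Let $\mathcal C(H)$ be the class of correlation matrices with
$$p^{-2}\,\#\{(j,k):|\Sigma_{jk}|\ge\rho\}\le H(\rho)\qquad\text{for all }0<\rho\le1.$$
Diagonal entries are counted.

**Theorem 4.2** *Fix $n>1$ and $t>0$. For every $p$ and every such $H$,*
$$R(\mathcal C(H))\approx\sup_{0<\rho\le1}\rho\,H(\rho)^{1/\max(1,n\rho)},$$
*and $\widehat{PR}$ attains this rate up to logarithms, without knowledge of $H$.*

For a single matrix, define
$$v=\sup_{a\in\mathcal W}\frac1{p^2}\sum_{j,k}a_ja_k(\Sigma_{jk}+\Sigma_{jk}^2).$$
In $\mathcal G_{\rm iid}$ this is the mean correlation plus the mean square correlation.

**Theorem 4.3** *Fix $n>1$ and $t>0$. For every $\Sigma$,*
$$c\,(v+p^{-1/n})\le\Lambda(\Sigma)\le C\,v^{1/n}.$$
*If at most $Kp$ entries of $\Sigma$ exceed $1/n$, then $R(\Sigma)\approx v+p^{-1/n}$, with constants depending also on $K$.*

Both proofs are in the appendix.

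## 5 Examples

### 5.1 Modules, long memory and one factor

Suppose the genes form $B$ independent modules of equal size, with a fixed correlation $\rho>0$ inside each module. This is the matrix used in the proof of Theorem 4.2. That proof gives, for both classes of effects,
$$R(\Sigma)\approx p^{-1/n}+B^{-1/\max(1,n\rho)}.$$
Take $n=2$, $\rho=1/2$ and $B=\sqrt p$. The rate is $p^{-1/2}$, as under independence. Replacing $p$ by $p/\|\Sigma\|_{\rm op}$ in the independent rate would give only $p^{-1/4}$.

Next take a fixed stationary sequence whose correlation at lag $k$ is asymptotic to a positive multiple of $k^{-\alpha}$, with $0<\alpha<1$. Then $v$ has order $p^{-\alpha}$, and Theorem 4.3 gives the rate $p^{-\min(\alpha,1/n)}$ for both classes.

The two classes can also differ. Let $\Sigma_{jk}=\rho s_js_k$ for $j\ne k$, where the signs $s_j=\pm1$ sum to zero and $0\le\rho\le1/n$. Theorem 4.3 gives the rate $\rho^2+p^{-1/n}$ in $\mathcal G_{\rm iid}$. In $\mathcal G_{\rm all}$ it gives $\rho+p^{-1/n}$, as the weights $a_j=1+s_j$ show. The same estimator attains both.

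### 5.2 A case where variances give the wrong rate

The usual balance of bias and variance suggests the rate
$$\Lambda_{\rm var}(\Sigma)=\int e^{-\xi^2/n}\min\{1,V^{\mathbf 1}(\xi)\}\,d\xi .$$
In (4.1) the minimum is inside the expectation. This difference can change the exponent.

**Proposition 5.1** *Let $\mathcal G=\mathcal G_{\rm iid}$. For every $n>1$ there are $c>0$ and a sequence of correlation matrices along which $\Lambda\to0$ and $\Lambda_{\rm var}\ge\Lambda^{1-c}$.*

The proof is in the appendix.

## 6 Proposed research

Three questions are not settled here.

*Sparse effects.* Our least favorable distributions have no atom at zero. The upper bound applies to sparse effects, but we do not claim it is optimal when most hypotheses are known to be null.

*Known labels.* The lower bound does not cover methods that know which coordinates are correlated, or that learn this from subject-level data. Factor adjustment (Fan, Han and Gu, 2012) is such a method.

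*Logarithms and growing $n$.* We have not optimized the exponent 25 or the constants. Some logarithmic gap between $R$ and $\Lambda$ is unavoidable, by Sarkar's bound at $\Sigma=I$. Our results do not address $n$ or $t$ growing with $p$.

## 7 Appendix

### 7.1 Preliminaries

We use four classical inequalities, all valid for complex-valued functions. See Borwein and Erdélyi (1995) for the first two and Janson (1997) for the third.

- **(I1)** (A. Markov.) A polynomial $f$ of degree at most $d$ satisfies $\|f'\|_s\le d^2\|f\|_s/s$.
- **(I2)** (Bernstein.) A trigonometric polynomial $f$ of degree at most $d$ satisfies $\sup|f'|\le d\sup|f|$.
- **(I3)** (Hypercontractivity.) If $\cos\theta=1/\sqrt3$, then $E|E[F(Z_\theta)\mid Z]|^4\le(E|F(Z)|^2)^2$. A polynomial $Y$ of degree at most two in Gaussian variables satisfies $E|Y|^4\le81(E|Y|^2)^2$.
- **(I4)** (Paley–Zygmund.) If $E|Y|^4\le K(E|Y|^2)^2$, then $\mathbb P(|Y|^2\ge\frac14E|Y|^2)\ge9/(16K)$. Hence $E\min\{1,|Y|^2\}\ge c_K\min\{1,E|Y|^2\}$.

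In §§7.1–7.3, $L\ge L_0(n,t)$ is large, and
$$d=\lceil100L\rceil,\qquad w=L^3.$$
The symbol $o(1)$ refers to $L\to\infty$, uniformly in everything but $(n,t)$. We keep $a\in\mathcal W$ fixed, with $M_z$ and $Q_z$ as in §4.1. Put
$$\nu_z=p^{-1}\sum_j\delta_{z_j},\qquad \nu^a_z=p^{-1}\sum_ja_j\delta_{z_j}.$$

**Regular noise vectors.** Let $\mathcal Z$ be the set of $z$ such that $p^{-1}\sum_jz_j^2\le5L$ and $|M_z-Q_z|\le e^{-L}$ on the complex disc $|\omega|\le2\sqrt L$.

**Lemma 7.1** *$\mathbb P(Z\notin\mathcal Z)\le e^{-L}$. For $z\in\mathcal Z$, the derivatives of $M_z-Q_z$ of orders $0,1,2$ are at most $e^{-L}$ in modulus on $[-\sqrt L,\sqrt L]$.*

Proof: The $k$th Taylor coefficient of $M_Z$ is $(i^k/k!)\,p^{-1}\sum_ja_jHe_k(Z_j)$, where $He_k$ is the Hermite polynomial. Its $L^2$ norm is at most $1/\sqrt{k!}$. So the supremum of $|M_Z-Q_Z|$ on the disc has mean at most
$$\sum_{k>d}(4eL/k)^{k/2}\le\sum_{k>d}e^{-k}\le e^{-d}.$$
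By Jensen's inequality, $E\exp\{\sum_jZ_j^2/(4p)\}\le\sqrt2$. Hence $\mathbb P(Z\notin\mathcal Z)\le e^{L-d}+\sqrt2e^{-5L/4}\le e^{-L}$. The second claim follows from Cauchy's estimates. □

**A band-limited density.** Let
$$g(u)=\frac{2(u-\sin u)}{\pi u^3},\qquad\text{so that}\qquad\hat g(x)=(1-|x|)_+^2 .$$
This is a probability density, bounded above and below by multiples of $(1+u^2)^{-1}$. Put $g_w(u)=g(u/w)/w$.

For $1/w\le b\le\sqrt L-1/w$, define
$$h_b(u)=g_w(u)e^{-ibu},\qquad\mathcal A_b=\{z\in\mathcal Z:\|M_z\|_{\max(1,\,b+1/w)}\le3\}.$$
Then $\hat h_b(\omega)=\hat g(w(\omega-b))$. In particular $\int h_b=0$.

**Lemma 7.2** *For $z\in\mathcal Z$,*
$$|g_w*\nu_z-g_w|\le o(1)\,g_w,\qquad\frac1p\sum_j\int\frac{g_w(u-z_j)^2}{g_w(u)}\,du\le1+o(1).$$
*There is an absolute constant $C_0\ge1$ such that $|h_b*\nu^a_z|\le4C_0e^{-b^2/2}g_w$ for $z\in\mathcal A_b$.*

Proof: For $f\in C^2[-1,1]$, let $N(f)$ be the largest of $\sup|f|$, $\sup|f'|$ and $\sup|f''|$. The function $\hat gf$ is continuous on $\mathbb R$, and its derivative has total variation at most a constant times $N(f)$. Integrating by parts twice for $|u|\ge1$, we get
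$$\Big|\frac1{2\pi}\int\hat g(x)f(x)e^{-ixu}\,dx\Big|\le C_0N(f)\,g(u).\tag{7.1}$$
Taking $f(x)=e^{ixy/w}-1$ gives
$$|g_w(u-y)-g_w(u)|\le C_0(|y|/w+y^2/w^2)\,g_w(u).$$
The factor $|y|/w+y^2/w^2$ has average $o(1)$ under $\nu_z$. This proves the first claim. It also proves the second, since the $j$th integral is at most $\sup_ug_w(u-z_j)/g_w(u)$.

For the last claim, take $f(x)=e^{-\omega^2/2}M_z(\omega)$ with $\omega=b+x/w$. By (I1) and Lemma 7.1, we have $|M_z|\le3$, $|M_z'|\le4d^2$ and $|M_z''|\le4d^4$ at these $\omega$. Also $d^2/w=o(1)$ and $e^{-\omega^2/2}=(1+o(1))e^{-b^2/2}$. So $N(f)\le4e^{-b^2/2}$. Fourier inversion and (7.1) finish the proof. □

**Randomly relabeled data.** We identify a distribution with its density when it has one. Let $P_{z,\mathbf G}$ be the law of a uniformly random permutation of $(z_1+\mu_1,\dots,z_p+\mu_p)$, where $z$ is fixed and $\mu_j\sim G_j$ independently. Let
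$$f_{z,\mathbf G}=\frac1p\sum_jG_j(\cdot-z_j).$$

**Lemma 7.3** *If $z\in\mathcal Z$ and $|G_j-g_w|\le g_w/100$ for all $j$, then $f_{z,\mathbf G}\ge g_w/2$ and $TV(P_{z,\mathbf G},f_{z,\mathbf G}^{\otimes p})\le1/8$.*

Proof: Write $f_j=G_j(\cdot-z_j)$ and $f=f_{z,\mathbf G}$. By Lemma 7.2, $f\ge(0.99-o(1))g_w$.

The matrix $A_{jk}=\int f_jf_k/f$ is positive semidefinite, with row sums $p$. So $A/p$ has eigenvalues $\lambda_1=1$ and $\lambda_2,\dots,\lambda_p\ge0$. By Lemma 7.2 their sum is at most $1.01^2/0.99+o(1)\le1.04$.

Expanding the square of the likelihood ratio gives $1+\chi^2(P_{z,\mathbf G}\,\|\,f^{\otimes p})=\operatorname{per}(A)/p!$. By Wick's formula, $\operatorname{per}(A)=E\prod_j|\zeta_j|^2$, where $\zeta$ is a circular complex Gaussian vector with covariance $A$. The variable $p^{-1}\sum_j|\zeta_j|^2$ has the law of $\sum_j\lambda_je_j$, with independent standard exponentials $e_j$. The arithmetic–geometric mean inequality now gives
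$$\frac{\operatorname{per}(A)}{p!}\le\frac{E(\sum_j\lambda_je_j)^p}{p!}=\sum_{k_1+\dots+k_p=p}\ \prod_j\lambda_j^{k_j}\le\prod_{j\ge2}\frac1{1-\lambda_j}\le\frac1{0.96}.$$
Thus $\chi^2\le1/24$, and $TV\le\frac12\sqrt{\chi^2}\le1/8$. □

Let $R_T$ be the maximal risk of an estimator $T$ over $\mathcal C\times\mathcal G$. Relabeling preserves $\mathcal C$, $\mathcal G$ and $PR$. Averaging over relabelings gives, for $\Sigma\in\mathcal C$ and $\mathbf G\in\mathcal G$,
$$R_T\ge E\int(T-PR(\mathbf G))^2\,dP_{Z,\mathbf G}.\tag{7.2}$$
We combine this with the elementary bound
$$\int(T-x)^2dP+\int(T-y)^2dP'\ge\tfrac12(x-y)^2\,(1-TV(P,P')).\tag{7.3}$$

**Avoiding the zeros of $\hat\Psi$.** Let $\xi\le\sqrt L$, and let $I\subset[0,\xi]$ be an interval of length $1/(4d^2)$. Call $b$ *suitable for $I$* if $[b-1/w,b+1/w]\subset I$, and on this band $\hat\Psi$ has constant sign and
$$|\hat\Psi|\ge cL^{-5/2}e^{-\xi^2/(2n)}.\tag{7.4}$$
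For a small enough $c$, the suitable $b$ have measure at least $cL^{-2}$. Indeed, the zeros of $\sin(t\omega/\sqrt n)$ have a fixed spacing. So the first or the last quarter of $I$ is at distance at least $|I|/4$ from all of them. Every $b$ in the middle half of that quarter is suitable, because $1/w=o(|I|)$.

### 7.2 Proof of Theorem 4.1

Write $R=R(\mathcal C)$ and fix $\Sigma\in\mathcal C$. We show that for all $L\ge L_0$,
$$\Lambda(\Sigma)\le L^{25}(R+e^{-L/n}).\tag{7.5}$$
Since $\Lambda\ge p^{-1/n}$, letting $L\to\infty$ shows $R>0$. Taking $L=\max\{L_0,n\log(1/R)\}$ then gives the last inequality of the theorem. The other two follow from the definition of $R$ and Lemma 4.1.

*Step 1. For $a\in\mathcal W$ and $1\le\xi\le\sqrt L$,*
$$E\min\{1,\|M_Z-1\|_\xi^2\}\le L^{24}(e^{\xi^2/n}R+e^{-L}).\tag{7.6}$$

Let $\epsilon_0^2$ be the bound in Lemma 4.2. The right side of (7.6) is $L^{10}\epsilon_0^2$, and we may assume it is less than 1. Define
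$$\sigma(z)=\max\{s\in[1,\xi]:\|M_z\|_s\le2\},$$
and let $s_0$ be a median of $\sigma(Z)$. Since $\mathbb P(\sigma(Z')\ge s_0)\ge1/2$, there is a $z'$ with $\sigma(z')\ge s_0$ and $ED_\xi(Z,z')^2\le2\epsilon_0^2$. Put $m=M_{z'}$, so that $\|m\|_{s_0}\le2$.

Consider any $z$, and the frequency $\tau$ in the definition of $D_\xi(z,z')$. If $\tau\ge s_0$, then $D_\xi(z,z')\ge\|M_z-m\|_{s_0}$. If $\tau<s_0$, then $\|M_z\|_\tau=3$ by continuity, and so $D_\xi(z,z')\ge1$. Therefore
$$E\min\{1,\|M_Z-m\|_{s_0}^2\}\le2\epsilon_0^2.\tag{7.7}$$

Let $\epsilon=200\sqrt d\,\epsilon_0$. Then $e^{-L}\le\epsilon<1$. By (7.7) and Lemma 7.1,
$$\mathbb P(\|Q_Z-m\|_{s_0}>2\epsilon)\le2\epsilon_0^2/\epsilon^2+e^{-L}\le10^{-4}/d.$$
Lemma 4.3 gives $\|m-1\|_{s_0}\le10d^4\epsilon$. Combining this with (7.7),
$$E\min\{1,\|M_Z-1\|_{s_0}^2\}\le CL^9\epsilon_0^2\le\tfrac14L^{10}\epsilon_0^2<\tfrac14.\tag{7.8}$$

Suppose $s_0<\xi$. On the event $\sigma(Z)\le s_0$ we then have $\|M_Z\|_{s_0}\ge2$, and hence $\|M_Z-1\|_{s_0}\ge1$. This event has probability at least $1/2$, which contradicts (7.8). So $s_0=\xi$, and (7.8) proves (7.6).

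*Step 2. We have*
$$p^{-1/n}\le CL^{24}(R+e^{-L/n}).\tag{7.9}$$

This is trivial if $1+\log p>L$. Otherwise take $a=\mathbf 1$ and $\xi^2=1+\log p$. If $\mathbb P(\|M_Z-1\|_\xi\ge1)\ge1/4$, then (7.9) follows from (7.6).

In the remaining case, choose an interval $I\subset[\sqrt{\log p},\xi]$ of length $1/(4d^2)$. This is possible because $\xi-\sqrt{\log p}\ge1/(2\sqrt L)$. Let $b$ be suitable for $I$. Then $\mathbb P(Z\in\mathcal A_b)\ge1/2$. Set
$$\eta=1/(900C_0),$$
and let $\mathbf G^\pm$ have all components equal to the density $g_w(u)(1\pm\eta\cos bu)$.

For $z\in\mathcal A_b$, Lemma 7.2 gives
$$|f_{z,\mathbf G^+}-f_{z,\mathbf G^-}|\le8C_0\eta\,e^{-b^2/2}g_w\le p^{-1/2}g_w/100 .$$
By the first claim of Lemma 7.3, the $\chi^2$ divergence between these densities is at most $2\cdot10^{-4}/p$. So their $p$-fold products are within $1/4$ in total variation. The second claim of Lemma 7.3 then gives $TV(P_{z,\mathbf G^+},P_{z,\mathbf G^-})\le1/2$.

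On the other hand, by (7.4),
$$|PR(\mathbf G^+)-PR(\mathbf G^-)|=\frac\eta\pi\Big|\int\hat\Psi(\omega)\hat g(w(\omega-b))\,d\omega\Big|\ge cL^{-11/2}p^{-1/(2n)}.$$
Now (7.2) and (7.3) give $R\ge cL^{-11}p^{-1/n}$. This proves (7.9).

*Step 3.* Bound $\mathcal E(\omega)$ by (7.6) with $\xi=\max(1,|\omega|)$ when $|\omega|\le\sqrt L$, and by 1 otherwise. This gives
$$\int e^{-\omega^2/n}\mathcal E(\omega)\,d\omega\le CL^{49/2}(R+e^{-L})+Ce^{-L/n}.$$
Adding (7.9) and enlarging $L_0$ proves (7.5). □

### 7.3 Proof of Lemma 4.2

Fix $b\in[1/w,\sqrt L-1/w]$ and a phase $\varphi$, and let $\eta=1/(900C_0)$. For $z\in\mathcal A_b$, define $\mathbf G^z$ by
$$G_j^z=g_w*\nu_z+a_j\,\eta\,e^{b^2/2}\operatorname{Re}\big(e^{i\varphi}\,h_b*\nu^a_z\big).$$
Each $G_j^z$ integrates to one. By Lemma 7.2,
$$|G_j^z-g_w|\le(8C_0\eta+o(1))g_w\le g_w/100.$$
So these are probability densities. They are all equal if $a=\mathbf 1$. Hence $\mathbf G^z\in\mathcal G$ for either choice of $\mathcal G$.

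Now let the noise be $z$ and the effects have laws $\mathbf G^{z'}$, with $z,z'\in\mathcal A_b$. The average density of the data is
$$f_{z,\mathbf G^{z'}}=g_w*\nu_{z'}*\nu_z+\eta\,e^{b^2/2}\operatorname{Re}\big(e^{i\varphi}\,h_b*\nu^a_{z'}*\nu^a_z\big).$$
This is symmetric in $z$ and $z'$. By Lemma 7.3,
$$TV\big(P_{z,\mathbf G^{z'}},P_{z',\mathbf G^z}\big)\le1/4.\tag{7.10}$$

Apply (7.2) to $\mathbf G^{z'}$ and integrate over $z'\in\mathcal A_b$. This gives
$$R_T\ge E\Big[\mathbf 1\{Z,Z'\in\mathcal A_b\}\int\big(T-PR(\mathbf G^{Z'})\big)^2dP_{Z,\mathbf G^{Z'}}\Big].$$
The same bound holds with $Z$ and $Z'$ exchanged. Average the two bounds, use (7.3) and (7.10), and take the infimum over $T$:
$$R(\mathcal C)\ge\tfrac3{16}E\Big[\mathbf 1\{Z,Z'\in\mathcal A_b\}\big(PR(\mathbf G^Z)-PR(\mathbf G^{Z'})\big)^2\Big].$$

By (3.1), $PR(\mathbf G^{z'})-PR(\mathbf G^z)$ equals $\eta\operatorname{Re}(e^{i\varphi}J_b(z,z'))$ plus a term that does not depend on $\varphi$. Here
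$$J_b(z,z')=\frac1{2\pi}\int\hat\Psi(\omega)\,\hat g(w(\omega-b))\,e^{(b^2-\omega^2)/2}\,(M_z-M_{z'})(\omega)\,d\omega .$$
Averaging over a uniform $\varphi$ yields
$$E\big[\mathbf 1\{Z,Z'\in\mathcal A_b\}\,|J_b(Z,Z')|^2\big]\le C\,R(\mathcal C).\tag{7.11}$$

It remains to bound $D_\xi$ in terms of the $J_b$. Fix $z,z'\in\mathcal Z$, and write $F=M_z-M_{z'}$ and $D=D_\xi(z,z')=\|F\|_\tau$. Suppose $D\ge4e^{-L}$. Since $1\le\tau\le\sqrt L$, (I1) and Lemma 7.1 give
$$\|F'\|_\tau\le d^2(D+2e^{-L})+2e^{-L}\le2d^2D.$$
By conjugate symmetry, $|F(\omega_0)|=D$ for some $\omega_0\in[0,\tau]$. Choose an interval $I\subset[0,\tau]$ of length $1/(4d^2)$ that contains $\omega_0$. On $I$ we have $|F-F(\omega_0)|\le D/2$.

Let $b$ be suitable for $I$. Then $\max(1,b+1/w)\le\tau$, so $z,z'\in\mathcal A_b$. In the integral defining $J_b$, the factor multiplying $F$ has constant sign. By (7.4),
$$|J_b(z,z')|\ge cL^{-11/2}e^{-\xi^2/(2n)}D.$$
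The suitable $b$ have measure at least $cL^{-2}$. Hence
$$D^2\le CL^{13}e^{\xi^2/n}\int_{1/w}^{\sqrt L-1/w}\mathbf 1\{z,z'\in\mathcal A_b\}\,|J_b(z,z')|^2\,db .$$

We always have $D_\xi\le6$. Taking expectations, and using (7.11) and Lemma 7.1,
$$ED_\xi(Z,Z')^2\le CL^{27/2}e^{\xi^2/n}R(\mathcal C)+16e^{-2L}+72e^{-L}.$$
For $L\ge L_0$ this is at most the stated bound. □

### 7.4 Proof of Theorem 4.2

Let $r$ be the supremum in the theorem. By Theorem 4.1 it suffices to show
$$\frac{c\,r}{\sqrt{\log(e/r)}}\le\sup_{\Sigma\in\mathcal C(H)}\Lambda(\Sigma)\le C\,r\log^{5/2}(e/r).$$

*Upper bound.* Since $\Lambda\le C$, we may assume $nr<1$. Put $\Xi^2=n\log(1/(nr))$. We have $p^{-1/n}\le H(1)^{1/n}\le r$. By (3.3),
$$\mathcal E(\xi)\le\frac4{p^2}\sum_{j,k}\big(e^{\xi^2|\Sigma_{jk}|}-1\big)\le4\xi^2\int_0^1e^{\rho\xi^2}H(\rho)\,d\rho .$$
Let $|\xi|\le\Xi$. For $\rho\le1/n$, we have $e^{(\rho-1/n)\xi^2}H(\rho)\le\min\{1,r/\rho\}$. For $\rho>1/n$, we have $H(\rho)\le(nr)^{n\rho}=e^{-\rho\Xi^2}$, so $e^{(\rho-1/n)\xi^2}H(\rho)\le nr$. Thus
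$$e^{-\xi^2/n}\mathcal E(\xi)\le C\xi^2r\log(e/r).$$
Integrate this over $|\xi|\le\Xi$. The range $|\xi|>\Xi$ contributes at most $Ce^{-\Xi^2/n}\le Cr$.

*Lower bound.* Fix $\rho$, and put $h=H(\rho)$, $m=\lfloor ph\rfloor\ge1$ and $B=\lfloor p/m\rfloor$. Form $B$ blocks of size $m$. In block $l$, let
$$Z_j=\sqrt\rho\,W_l+\sqrt{1-\rho}\,W_j',$$
and outside the blocks let $Z_j=W_j'$. All the $W_l$ and $W_j'$ are independent standard normals. The correlation matrix lies in $\mathcal C(H)$, and $Bm^2/p^2\ge h/4$.

Write $x=\rho\xi^2$. Then
$$Y:=E[M^{\mathbf 1}_Z(\xi)\mid W]-1=\frac mp\sum_{l=1}^BY_l,\qquad Y_l=e^{i\xi\sqrt\rho W_l+x/2}-1 .$$
The $Y_l$ are i.i.d. and centered, with $E|Y_l|^2=e^x-1$. They satisfy $|Y_l|\le2e^{x/2}$, and also $|Y_l|\le C\sqrt x(1+|W_l|)$ when $x\le1$. So $E|Y_l|^4\le C(E|Y_l|^2)^2$, and by independence the same holds for $Y$. By (I4),
$$E\min\{1,|Y|^2\}\ge c\min\{1,h(e^{\rho\xi^2}-1)\}.$$

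The conditional variance of $M_Z^{\mathbf 1}(\xi)$ given $W$ is at most $e^{\xi^2}/p$. So the left side is at most $2\mathcal E(\xi)+2\min\{1,e^{\xi^2}/p\}$. By (4.2),
$$\Lambda(\Sigma)\ge c\int e^{-\xi^2/n}\min\{1,h(e^{\rho\xi^2}-1)\}\,d\xi .$$

Let $y=\rho h^{1/\max(1,n\rho)}$. If $n\rho\le1$, the range $1\le\xi\le2$ contributes at least $cy$. If $n\rho>1$, put $\xi_0^2=\rho^{-1}\log(2/h)$. The minimum equals 1 for $\xi\ge\xi_0$, and $e^{-\xi_0^2/n}\ge y/2$. This range contributes at least
$$c\,e^{-\xi_0^2/n}/(1+\xi_0)\ge c\,y/\sqrt{\log(e/y)}.$$
Taking the supremum over $\rho$ finishes the proof. □

### 7.5 Proof of Theorem 4.3

By (3.3),
$$V^a(\xi)=\sum_{l\ge1}\frac{m_l\,\xi^{2l}}{l!},\qquad m_l=p^{-2}\sum_{j,k}a_ja_k\Sigma_{jk}^l.$$
The Schur product theorem gives $m_l\ge0$, and clearly $m_l\le m_2$ for $l\ge2$. So $V^a(\xi)\le ve^{\xi^2}$. Also $1/p\le v\le2$. The bound $\Lambda\le Cv^{1/n}$ now follows from (4.2).

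Choose $a$ attaining $v$. For $1\le\xi\le2$ we have $V^a(\xi)\ge v/2$. By (3.4) and (I3),
$$E|M^a_Z(\xi)-1|^4\le V^a(\sqrt3\,\xi)^2\le e^{24}v^2.$$
By (I4), $\mathcal E(\xi)\ge cv$ on this range. This proves the lower bound on $\Lambda$.

For the last claim, use $e^x-1\le x+x^2\max\{1,e^x\}$ for the entries that are at most $1/n$, and $e^x-1\le x+e^{\xi^2}$ for the others, with $x=\xi^2\Sigma_{jk}$. For every $a\in\mathcal W$ this gives
$$V^a(\xi)\le(\xi^2+\xi^4)\,v\,e^{\xi^2/n}+4Ke^{\xi^2}/p .$$
Use $\mathcal E\le\min\{1,\sup_aV^a\}$ for $\xi^2\le n\log(e+1/v)$, and $\mathcal E\le1$ elsewhere. By (4.2),
$$\Lambda\le Cv\log^{5/2}(e+1/v)+C_Kp^{-1/n}.$$
Theorem 4.1 completes the proof. □

### 7.6 Proof of Proposition 5.1

Let $\psi(y)=\log\cosh y-y/n$. Since $n>1$, we can fix $s>0$ with $\psi(s^2)>0$.

Let $W\sim N(0,I_q)$, where $q\to\infty$. Let a fraction $\kappa$ of the coordinates be the sums $q^{-1/2}\sum_l\pm W_l$, with each of the $2^q$ sign patterns used equally often. Let the other coordinates be independent standard normals. Choose $p\ge e^{2qs^2}$ large enough that we can arrange
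$$\tfrac12\le\kappa\cosh^{q/2}(s^2)\le1 .$$

Put $x=|\xi|/\sqrt q$ and $N=e^{\xi^2/2}\prod_l\cos(xW_l)$. Then $EN=1$ and $EN^2=\cosh^q(x^2)$. The variable $M_Z^{\mathbf 1}(\xi)-1$ equals $\kappa(N-1)$ plus an independent centered term of variance at most $e^{\xi^2}/p$. So $V^{\mathbf 1}(\xi)\ge1/8$ for $x\ge s$ and large $q$, and
$$\Lambda_{\rm var}\ge e^{-qs^2/n-o(q)}.$$

By (4.2),
$$\Lambda\le Ce^{-2qs^2/n}+2\int e^{-qx^2/n}\,E\min\{1,\kappa^2(N-1)^2\}\,d\xi .$$
Fix a small $\gamma>0$ and split the integral into three ranges.

- If $x\ge s+\gamma$, bound the expectation by 1. The contribution is at most $Ce^{-q(s+\gamma)^2/n}$.
- If $x\le s-\gamma$, use the second moment. The integrand is at most $\exp\{q[\psi(x^2)-\psi(s^2)-s^2/n]\}$. By convexity, $\psi(x^2)\le(1-\gamma/s)^2\psi(s^2)$.
- If $|x-s|\le\gamma$, use the first moment. The expectation is at most
$$2\kappa E|N|\le2\left(\frac{e^{x^2/2}\,E|\cos(xW_1)|}{\cosh^{1/2}(s^2)}\right)^q.$$
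At $x=s$ the ratio is strictly less than 1, by the Cauchy–Schwarz inequality. So this bound is at most $2e^{-c_1q}$, with the same $c_1>0$ for all small $\gamma$. Choose $\gamma$ so that also $2s\gamma/n<c_1$.

Each range contributes at most $e^{-qs^2/n-c_2q}$, for some $c_2>0$ and all large $q$. Comparing with the lower bound on $\Lambda_{\rm var}$ proves the proposition. □
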